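\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\SOA}{SOA}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\dep}{depth}

\title{The Sample Cost of List Replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
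Blondal, Hatami, Lalov, and Tretiak gave a globally stable learner whose sample size is bounded in terms of the VC dimension and the accuracy $\eps$, independently of the Littlestone dimension $d$. We ask whether list replicability, which is equivalent to global stability when examples are not counted, can be achieved as cheaply. It cannot. We construct classes of VC dimension two on which every list replicable learner needs
\[
\Omega(\sqrt d/\eps)
\]
examples, \emph{however large its list is allowed to be}. Conversely, at constant confidence, $O(d\log d/\eps)$ examples suffice for every class, with a list of size $2^{O(d)}$. In the worst case this sample size is optimal up to the logarithm, and the list size is optimal up to the constant in the exponent.

The lower bound rests on a Ramsey lemma for iterated subcubes and applies to randomized improper learners. The upper bound comes from a random descent through subclasses, guided by an error-tolerant form of irreducibility.
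\end{abstract}

\section{Introduction}

Two definitions ask a learner to return the same hypothesis on independent samples without shared randomness. A \emph{globally stable} learner~\cite{BLM} returns one particular accurate hypothesis with probability bounded away from zero. A \emph{list replicable} learner~\cite{CMY,DPVV} returns, with high probability, a member of a bounded list of accurate hypotheses. The hypothesis and the list may depend on the distribution. Both tasks are possible exactly for classes of finite Littlestone dimension~\cite{ALMM,BLM,CMY}. Moreover, the best stability parameter of a class $\cH$ is the reciprocal of its best list size $\LR(\cH)$~\cite{CMY}, so the two notions are often used interchangeably.

Blondal, Hatami, Lalov, and Tretiak~\cite{BHLT} recently designed one learner of each kind. Write $d$, $v$, and $v^*$ for the Littlestone, VC, and dual VC dimensions. At accuracy $\eps$ and constant confidence, their list replicable learner has list size $(d+2)^d$ and uses $2^{O(d^2\log d)}/\eps^2$ examples. Their globally stable learner has stability $2^{-O(dv^*)}$ and uses only $O(vv^*\log(1/\eps)/\eps)$ examples. Since $v^*<2^{v+1}$, the second sample bound is a function of $v$ and $\eps$ alone. The Littlestone dimension is paid for entirely in the stability parameter. This suggests a question.
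\begin{quote}
\emph{Can a list replicable learner pay for the Littlestone dimension entirely in its list size? If not, how many examples does it need?}
\end{quote}
For a finite class the first answer is yes, because the accurate concepts already form a bounded list. We show that in general the answer is no, and that the cost is polynomial in $d$.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:upper}]
Fix the confidence at $9/10$ and let $d\ge5$.
\begin{enumerate}
\item Some class with $\VC(\cH),\VC^*(\cH)\le2$ and $\ldim(\cH)\le d$ requires $\Omega(\sqrt d/\eps)$ examples for every finite list size.
\item Every class with $\ldim(\cH)\le d$ can be learned from $O(d\log d/\eps)$ examples with list size $2^{O(d)}$.
\end{enumerate}
\end{theorem}

By~\cite{BHLT}, the classes in the first part have globally stable learners that use $O(\log(1/\eps)/\eps)$ examples. Thus the ratio between the sample complexities of the two notions is unbounded, even at VC dimension two.

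\subsection{Applications and related work}

\paragraph{List size.}
The second part gives $\LR(\cH)\le2^{O(d)}$ as a by-product. This removes the logarithm from the exponent in~\cite{BHLT} and matches the worst-case lower bound $2^{\Omega(d)}$ that follows from~\cite{CCMY}. Bounds for finite classes in terms of the numbers of concepts and points appear in~\cite{Zhang}.

\paragraph{Sample size.}
Sample bounds polynomial in $d$ are available from work on private learning~\cite{GGKM,GKM,Lyu}, but with lists that grow as $\eps\to0$. Our lists do not. For estimating the biases of many coins, Chen, Bastan, Pavan, and Vinodchandran~\cite{CBPV} determined how the sample size falls as the list grows. Our lower bound identifies a cost that no enlargement of the list removes.

\paragraph{Private learning.}
The closest lower bound we know is due to Stemmer and Tsfadia~\cite{ST}, who show that private learning can require $\Omega(d\log d)$ examples at VC dimension two. The known conversions from list replicability to privacy multiply the sample size by a factor that grows with the list size, so they give no bound for unrestricted lists. Moran and Yan~\cite{MY} proved a nearly linear upper bound for private learning. The rank we use in Section~\ref{sec:upper} is an error-tolerant variant of theirs.

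\paragraph{Origins of the techniques.}
Irreducibility is due to Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM}. The observation that it moves SOA hypotheses into a class of smaller dimension is taken from~\cite{BHLT}; see also~\cite{MY}. Homogenizing an improper learner by Ramsey's theorem goes back to~\cite{ALMM}. Our iterated cubes are modeled on Danzer's power construction for incidence complexes~\cite{Danzer}, and the hard distributions were suggested by the free pseudospaces of model theory~\cite{BP,Tent}. We claim no novelty for the set system itself.

\paragraph{What remains open.}
We determine the worst-case dependence on $d$ up to a factor of $\log d$. At bounded VC dimension we only place it between $\sqrt d$ and $d\log d$. Our hard classes cannot close this gap, since $O(d^{3/4})$ examples suffice for them (Proposition~\ref{prop:sublinear}).

\subsection{Paper organization}
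Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} explains the ideas. The lower bound is proved in Section~\ref{sec:lower}, and the learners are constructed in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning setting.}
Domains $\cX$ are countable. A hypothesis is a map $f\colon\cX\to\{\pm1\}$, which we sometimes identify with $f^{-1}(+1)$. Its loss under a distribution $D$ on $\cX\times\{\pm1\}$ is $\loss_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. The distribution is \emph{realizable} by $\cH$ if $\inf_{h\in\cH}\loss_D(h)=0$. Learners may be randomized and may output any hypothesis.

\begin{definition}
A learner $\cA$ using $n$ examples is an \emph{$(\eps,\delta,L)$-list learner} for $\cH$ if every realizable $D$ has a set $\Lambda_D$ of at most $L$ hypotheses, each of loss at most $\eps$, such that
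\[
\Pr_{S\sim D^n}[\cA(S)\in\Lambda_D]\ge1-\delta .
\]
It is \emph{$(\eps,p)$-globally stable} if it is an $(\eps,1-p,1)$-list learner. The number $\LR(\cH)$ is the least $L$ for which $(\eps,\delta,L)$-list learners exist for all $\eps,\delta\in(0,1)$.
\end{definition}

\paragraph{Dimensions and SOA.}
We write $\VC(\cH)$ for the VC dimension and $\VC^*(\cH)$ for that of the transposed class. A \emph{tree} is a complete binary tree with a point of $\cX$ at each internal node and labels $\pm1$ on the two outgoing edges. Each branch is thus a sequence of labeled points. A class \emph{shatters} a tree if every branch agrees with one of its members. The Littlestone dimension $\ldim(\cG)$ is the greatest depth of a tree shattered by $\cG$, with $\ldim(\emptyset)=-1$. It equals the optimal online mistake bound~\cite{Lit}.

Let $\cG|_{(x,y)}=\{h\in\cG:h(x)=y\}$. The hypothesis $\SOA_\cG$ gives $x$ the label whose restriction has the larger dimension, with ties going to $+1$. For nonempty $\cG$ of finite dimension,
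\begin{equation}\label{eq:soa}
\ldim\bigl(\cG|_{(x,-\SOA_\cG(x))}\bigr)<\ldim(\cG).
\end{equation}

\paragraph{Ramsey theory.}
We use the product Ramsey theorem.
\begin{theorem}[{\cite[Section 5.1]{GRS}}]\label{thm:ramsey}
For all positive integers $r,c$ and $t\le u$ there is an $N$ such that every $c$-coloring of $\binom{[N]}{t}^r$ is constant on $\binom{A_1}{t}\times\dots\times\binom{A_r}{t}$ for some $u$-element sets $A_1,\dots,A_r\subseteq[N]$.
\end{theorem}

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $d\ge5$ and $2\le v\le d$, there is a class $\cH$ with $\VC(\cH)\le v$ and $\ldim(\cH)\le d$ such that, for $0<\eps\le1/16$, $2^{-d}\le\delta\le1/2$, and every finite $L$, any $(\eps,\delta,L)$-list learner for $\cH$ uses at least
\[
\frac c\eps\sqrt{d\,\bigl(v+\log(1/\delta)\bigr)}
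\]
examples. When $v=2$, the class also satisfies $\VC^*(\cH)\le2$.
\end{theorem}

Here $L$ may depend arbitrarily on $d$, $\eps$, and $\delta$.

\begin{theorem}\label{thm:upper}
Let $\ldim(\cH)=d\ge1$. There is an $L=2^{O(d)}$ such that, for all $\eps,\delta\in(0,1)$, the class $\cH$ has an $(\eps,\delta,L)$-list learner using
\[
O\left(\frac{d\log(2d)\log(2/\delta)}{\eps}\right)
\]
examples. In particular, $\LR(\cH)\le2^{O(d)}$.
\end{theorem}

The same method shows how global stability degrades below $d/\eps$ examples.

\begin{theorem}\label{thm:stable}
Let $d\ge1$, $0<\eps\le1/4$, and $n\ge10d$. Every class of Littlestone dimension $d$ has an $(\eps,p)$-globally stable learner using $n$ examples, with
\[
p\ge\left(\frac{\min\{1,\eps n/d\}}{2200}\right)^{10d}.
\]
For the class of subsets of $\mathbb N$ of size at most $d$, every $(\eps,p)$-globally stable learner using $n$ examples has $p\le(20\eps n/d)^{d/2}$.
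\end{theorem}

Thus the worst-case stability is $(\eps n/d)^{\Theta(d)}$ for $10d\le n\le d/(40\eps)$. Also, $O(d+1/\eps)$ examples always give stability $2^{-O(d\log 2d)}$. The terms $d$ and $1/\eps$ add here, whereas in Theorem~\ref{thm:lower} the terms $\sqrt d$ and $1/\eps$ multiply.

\section{Technical overview}\label{sec:overview}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The hard distribution hides a chain of sets $C_1\supset\dots\supset C_k$, where $k=\Theta(d)$. Any one member can be replaced in many ways while the others stay fixed. To draw an example, we choose a level $j$, replace $C_j$ by a fresh random alternative, and draw a point from that alternative. The target is the middle member of the chain.

A learner might build its hypothesis from the set at some level. If that level was never sampled, the learner must guess the set. If it was sampled once, the learner knows at most a random alternative, which will not recur on another sample. It therefore needs two examples from the same level. This happens with positive probability on two examples, which is consistent with global stability. It happens with high probability only at the birthday threshold $\sqrt d$.

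To turn this into a proof we need such chains in a class of VC dimension two, and we need to assign a level to an \emph{arbitrary} hypothesis. For the first task we use subcubes whose sets of free coordinates are again subcubes, and so on recursively. For the second, Lemma~\ref{lem:witness} finds a part of the domain on which every likely nonconstant output has a \emph{witness}. The witness depends only on the output, yet it is constrained by every sample that is likely to produce that output.

\paragraph{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:stable}.}
We assign ranks up to $10d$ to hypotheses and fix a target $f$ that nearly minimizes loss minus a multiple of rank. The learner maintains a class $\cG$ and tries to lower its dimension $j$ without losing $f$. If $\cG$ is reducible, a guess does this. Otherwise $\SOA_\cG$ has rank at least $j$ more than $f$, so its loss is noticeably larger, and a random counterexample does it.

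We allow $j/10$ errors in the definition of irreducibility. Each step then succeeds with probability $\Omega(j/d)$, and the product of these probabilities is $2^{-O(d)}$. Enumerating the likely runs on one stream of examples gives a list that usually contains $f$. The stream needs length about $\sum_j d/(\eps j)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Iterated cubes}

A \emph{tower} of height $k$ is a sequence $\Omega_0,\dots,\Omega_k$ of finite sets with
\[
\Omega_0=\{*\},\qquad \Omega_j=[N_j]^{\Omega_{j-1}}\quad(N_j\ge2).
\]
So the points of each layer are the coordinates of the next. The \emph{cubes} of $\Omega_0$ are $\emptyset$ and $\Omega_0$. For $j\ge1$, the cubes of $\Omega_j$ are $\emptyset$ and the sets
\[
[a,P]=\{x\in\Omega_j:\ x(\omega)=a(\omega)\text{ for all }\omega\notin P\},
\]
where $a\in\Omega_j$ and $P$ is a cube of $\Omega_{j-1}$. For $U\subseteq\Omega_j$, let $\partial U\subseteq\Omega_{j-1}$ be the set of coordinates on which two members of $U$ differ. Then $\partial[a,P]=P$. The \emph{shadow} of a cube $U\subseteq\Omega_k$ is
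\[
\sh(U)=U\sqcup\partial U\sqcup\dots\sqcup\partial^{k-1}U\ \subseteq\ \Omega_k\sqcup\dots\sqcup\Omega_1 .
\]

Let $\cX_k$ be the disjoint union of the top layers of all towers of height $k$. This set is countable. Let $\cC_k$ consist of all cubes of these top layers.

\begin{lemma}\label{lem:dims}
$\VC(\cC_k)\le2$, $\VC^*(\cC_k)\le2$, and $\ldim(\cC_k)\le k+1$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that the cubes of $\Omega_j$ have three properties:
\begin{enumerate}
\item[(a)] they are closed under intersection;
\item[(b)] the intersection of any three equals the intersection of some two of them;
\item[(c)] a strictly increasing chain has at most $j+2$ members.
\end{enumerate}
These are clear for $j=0$. For $j\ge1$, pairwise intersecting cubes have a common point $a$, since the values they prescribe at each coordinate agree. They can then be written as $[a,P_i]$, and their intersection is $[a,\bigcap_iP_i]$. This gives (a) and (b), which are trivial when two of the cubes are disjoint. Applying $\partial$ to a strict chain of nonempty cubes gives a strict chain, which proves (c).

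Cubes from different towers are disjoint, so $\cC_k$ has all three properties with $j=k$. If either VC dimension were at least three, there would be three concepts such that any two share a point outside the third. This contradicts (b). Finally, the online learner that predicts with the smallest concept containing all positive examples seen so far errs at most $k+1$ times, by (c).
\end{proof}

The hard class $\cH_{s,k}$ has domain $([s]\times\cX_k)\cup\{\bot\}$. A concept chooses one member of $\cC_k$ in each of the $s$ copies of $\cX_k$ and labels $\bot$ negatively. Hence
\begin{equation}\label{eq:dims}
\VC(\cH_{s,k})\le2s,\qquad\ldim(\cH_{s,k})\le s(k+1),\qquad\VC^*(\cH_{1,k})\le2 .
\end{equation}

\subsection{Witnesses for arbitrary hypotheses}

Fix $q\ge2$, and let $M_0,\dots,M_k$ be the tower with every $N_j$ equal to $q$. An \emph{embedding} $e\colon M\to\Omega$ consists of injections $e\colon M_j\to\Omega_j$ for $0\le j\le k$, of the following form when $j\ge1$. For each $\omega\in M_{j-1}$ there is an injection $\phi_\omega\colon[q]\to[N_j]$ such that
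\[
e(a)(e(\omega))=\phi_\omega(a(\omega))\qquad(a\in M_j),
\]
and on coordinates outside $e(M_{j-1})$ the value of $e(a)$ does not depend on $a$.

Every cube $U$ of $M_j$ equals $e^{-1}(\widehat U)$ for some cube $\widehat U$ of $\Omega_j$. Indeed, for $U=[a,P]$ we may inductively take $\widehat U=[e(a),\widehat P]$.

We say that a set $f$ \emph{splits} a set $Y$ if both $Y\cap f$ and $Y\setminus f$ are nonempty.

\begin{lemma}[Witness lemma]\label{lem:witness}
For all $k,q,R$ there is a tower $\Omega$ of height $k$ with the following property. Let $\cB$ assign to each subset of $\Omega_k$ a family of at most $R$ subsets of $\Omega_k$. Then there is an embedding $e\colon M\to\Omega$ such that every $f\subseteq\Omega_k$ that splits $e(M_k)$ has a witness $z(f)\in M_1\sqcup\dots\sqcup M_k$ satisfying
\[
f\in\cB(e(U))\ \Longrightarrow\ z(f)\in\sh(U)\qquad\text{for every cube $U$ of $M_k$.}
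\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ no set splits the single point. For $k\ge1$, take $\Omega_0,\dots,\Omega_{k-1}$ from the statement for $k-1,q,R$, and let $N_k$ be large enough for the application of Theorem~\ref{thm:ramsey} below. Given $\cB$, pad and enumerate its values as $\cB(Y)=\{B_1(Y),\dots,B_R(Y)\}$.

\paragraph{Homogenizing the top layer.}
A \emph{box} is either $\emptyset$ or a product $Q=\prod_{\omega\in\Omega_{k-1}}Q_\omega$ with each $|Q_\omega|\in\{1,q\}$. Color each tuple $(A_\omega)_{\omega\in\Omega_{k-1}}$ of $(q+1)$-subsets of $[N_k]$ by the truth values of all statements $x\in B_l(Q)$. Here $l\in[R]$, the point $x$ and the box $Q$ lie in $\prod A_\omega$, and each $A_\omega$ is identified with $[q+1]$ in increasing order. The number of colors does not depend on $N_k$, so there are homogeneous sets of size $3q+2$.

Keep the lowest $2q+1$ values of each homogeneous set, rename them $1,\dots,2q+1$, and let $\Gamma\subseteq\Omega_k$ be the resulting grid. A point and a box in $\Gamma$ together use at most $q+1$ values per coordinate, and the discarded values can pad this number to exactly $q+1$. Consequently:
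\begin{quote}
$(\ast)$ Each $B_l(\emptyset)$ is constant on $\Gamma$. For $x\in\Gamma$ and a nonempty box $Q\subseteq\Gamma$, whether $x\in B_l(Q)$ depends only on $l$, on $\partial Q$, and on the position of each $x(\omega)$ relative to $Q_\omega$.
\end{quote}
The \emph{position} records how $x(\omega)$ compares with each element of $Q_\omega$, taken in increasing order.

Call a nonempty box in $\Gamma$ \emph{even} if all its values are even. A \emph{break} of a set $f$ is a pair $(\omega,t)$ for which $f$ contains exactly one of two points $x,x'\in\Gamma$ that differ only at $\omega$ and have $x(\omega)=2t$ and $x'(\omega)=2t\pm1$. If $Q$ is even and $2t\notin Q_\omega$, these two values have the same position. So $(\ast)$ gives
\begin{equation}\label{eq:break}
Q\text{ even},\quad f\in\cB(Q),\quad(\omega,t)\text{ a break of }f\quad\Longrightarrow\quad 2t\in Q_\omega .
\end{equation}

\paragraph{Passing to the layer below.}
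Let $Z(f)\subseteq\Omega_{k-1}$ be the set of coordinates at which $f$ has a break. These are exactly the coordinates on which $f$, restricted to $\Gamma$, depends. Every position relative to a set of even values is attained in $[2q+1]$. Hence, by $(\ast)$, the set $Z(B_l(Q))$ for an even box $Q$ depends only on $l$ and $\partial Q$. For $P\subseteq\Omega_{k-1}$ we may therefore define
\[
\cB'(P)=\{Z(f):f\in\cB(Q)\},\qquad\text{where $Q$ is any even box with $\partial Q=P$.}
\]
Apply the induction hypothesis to $\cB'$ to obtain $e$ on the layers up to $k-1$, with witnesses $z'$. For $a\in M_k$, let $e(a)\in\Gamma$ have value $2a(\omega)$ at $e(\omega)$ and value $2$ outside $e(M_{k-1})$. For every nonempty cube $U$ of $M_k$, the set $e(U)$ is an even box with $\partial e(U)=e(\partial U)$.

\paragraph{Choosing the witness.}
Suppose $f$ splits $e(M_k)$. Then $f\notin\cB(\emptyset)$, and $Z(f)$ meets $e(M_{k-1})$.

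If $Z(f)$ splits $e(M_{k-1})$, put $z(f)=z'(Z(f))$. Whenever $f\in\cB(e(U))$, we have $Z(f)\in\cB'(e(\partial U))$, and so $z(f)\in\sh(\partial U)\subseteq\sh(U)$.

Otherwise $Z(f)\supseteq e(M_{k-1})$. Choose a break $(e(\omega),t_\omega)$ for each $\omega\in M_{k-1}$, and put $z(f)=(t_\omega)_\omega\in M_k$. Whenever $f\in\cB(e(U))$, implication \eqref{eq:break} gives $z(f)\in U$.
\end{proof}

\subsection{The hard distributions}

A \emph{flag} is a tuple $a=(a_1,\dots,a_k)\in M_1\times\dots\times M_k$, and we set $a_0=*$. For $j\in[k]$ define a cube of $M_k$ by
\[
C_j(a)=[a_k,[a_{k-1},\dots[a_{j+1},\{a_j\}]\dots]] .
\]
In particular $C_k(a)=\{a_k\}$. Put $C_{k+1}(a)=\emptyset$. These cubes strictly decrease with $j$, and so do their shadows. Let $\dep(z,a)$ be the largest $j$ with $z\in\sh(C_j(a))$, or $0$ if there is none.

For $\sigma\in[q]$, let $a^{j,\sigma}$ be the flag obtained by changing the single value $a_j(a_{j-1})$ to $\sigma$. For fixed $j$, the sets $\{a^{j,\sigma}:\sigma\in[q]\}$ partition the flags.

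\begin{lemma}\label{lem:flags}
Let $a$ be a flag and let $j\in[k]$.
\begin{enumerate}
\item[(i)] $C_i(a^{j,\sigma})=C_i(a)$ for all $i\ne j$ and all $\sigma$.
\item[(ii)] For each $z$, at most one $\sigma$ satisfies $\dep(z,a^{j,\sigma})=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i>j$, the cube $C_i(a)$ does not involve $a_j$. For $i<j$, it involves $a_j$ only through a cube $[a_j,P]$ with $a_{j-1}\in P$. This proves (i).

For $\sigma\ne\tau$, the shadows of $C_j(a^{j,\sigma})$ and $C_j(a^{j,\tau})$ are empty below layer $j$ and are distinct singletons in layer $j$. Applying $[x,P]\cap[x,P']=[x,P\cap P']$ in each higher layer shows that their intersection is $\sh(C_{j+1}(a))$. By (i), an element of both shadows therefore has depth greater than $j$ for both flags.
\end{proof}

Let $k=4\kappa$ for a positive integer $\kappa$, and put $\alpha=16\eps$. A \emph{cell} is a pair in $[s]\times\{2,4,\dots,k\}$, so there are $K=2\kappa s$ cells. Given towers $\Omega^1,\dots,\Omega^s$ and embeddings $e^i\colon M\to\Omega^i$, choose independent uniform flags $a^{(1)},\dots,a^{(s)}$. They determine a distribution $D$.

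\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
\textbf{One example from $D$.} With probability $1-\alpha$, return $(\bot,-1)$. Otherwise:
\begin{enumerate}
\item Choose a uniform cell $(i,j)$ and a uniform $\sigma\in[q]$. Write $a=a^{(i)}$.
\item Choose a uniform $x\in C_j(a^{j,\sigma})$.
\item Return the point $(i,e^i(x))$, labeled $+1$ exactly when $x\in C_{2\kappa+1}(a)$.
\end{enumerate}
\end{minipage}}\end{center}

This distribution is realizable by $\cH_{s,k}$, since every cube of $M_k$ is the preimage of a cube under $e^i$. By Lemma~\ref{lem:flags}(i), $C_{2\kappa+1}(a)=C_{2\kappa+1}(a^{j,\sigma})$. Thus the label is $+1$ if $j>2\kappa$. If $j\le2\kappa$, it is $+1$ with probability at most $1/q$, because the sizes of nonempty cubes are powers of $q$.

In particular, each label has conditional probability at least $1/4$ within each copy. Say that $f$ \emph{splits copy $i$} if it splits $\{i\}\times e^i(M_k)$. A hypothesis that fails to split at least half of the copies has loss at least $\alpha/8>\eps$. Hence
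\begin{equation}\label{eq:split}
\loss_D(f)\le\eps\quad\Longrightarrow\quad f\text{ splits more than $s/2$ copies.}
\end{equation}

A sample has a \emph{collision in copy $i$} if two of its examples were drawn from the same cell $(i,j)$.

\begin{lemma}\label{lem:collision}
Let $\cA$ be an $(\eps,\delta,L)$-list learner for $\cH_{s,k}$ using $n$ examples, and let $0<\eta<1$. We can choose $q$, the towers, and the embeddings so that, for every $i\in[s]$,
\[
\Pr\bigl[\cA(S)\in\Lambda_D,\ \cA(S)\text{ splits copy }i,\ S\text{ has no collision in copy }i\bigr]\le2\eta .
\]
The probability is over the flags, the sample $S\sim D^n$, and the learner's randomness.
\end{lemma}

\begin{proof}
Take $q\ge(L+2)k/\eta$. Call $f$ \emph{likely} for a fixed sample $S$ if $\Pr[\cA(S)=f]\ge\eta/L$. Each sample has at most $L/\eta$ likely hypotheses. The probability that $\cA(S)$ belongs to $\Lambda_D$ and is not likely for $S$ is at most $\eta$.

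\paragraph{The towers and embeddings.}
For $i=1,\dots,s$ in turn, take $\Omega^i$ from Lemma~\ref{lem:witness} with
\[
R_i=\lceil L/\eta\rceil\Bigl(2+2s|M_k|+2\sum_{i'<i}|\Omega_k^{i'}|\Bigr)^n .
\]
Then choose the embeddings in the opposite order. Suppose $e^{i'}$ is fixed for all $i'>i$. For $Y\subseteq\Omega^i_k$ with $|Y|\le|M_k|$, consider all labeled samples of length $n$ whose points lie in
\[
\{\bot\}\ \cup\ (\{i\}\times Y)\ \cup\ \bigcup_{i'<i}\bigl(\{i'\}\times\Omega^{i'}_k\bigr)\ \cup\ \bigcup_{i'>i}\bigl(\{i'\}\times e^{i'}(M_k)\bigr).
\]
Let $\cB_i(Y)$ consist of the restrictions to $\{i\}\times\Omega^i_k$ of the hypotheses that are likely for one of these samples. For larger $Y$, put $\cB_i(Y)=\emptyset$. Then $|\cB_i(Y)|\le R_i$, so Lemma~\ref{lem:witness} supplies $e^i$. It also supplies a witness $z_i(f)$ for each hypothesis $f$ that splits copy $i$. Define $z_i(f)$ arbitrarily for all other $f$. None of these choices depends on the flags.

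\paragraph{The perturbed flag.}
Fix $i$. Condition on the cell (or $\bot$) of every example, with no collision in copy $i$. Condition also on the flags and examples of the other copies. Write $a=a^{(i)}$, so that $\Lambda_D$ is now a function of $a$.

Let $J$ be the set of levels sampled in copy $i$, and let $\sigma_j$ be the symbol drawn at level $j\in J$. Let $b$ be the flag obtained from $a$ by making all the changes $(j,\sigma_j)$. These changes affect even layers, at coordinates specified by odd layers. They therefore commute, and $b$ is uniform. By Lemma~\ref{lem:flags}(i), $C_j(a^{j,\sigma_j})=C_j(b)$. So, given $a$ and $b$, the points sampled in copy $i$ are images under $e^i$ of independent uniform points of the cubes $C_j(b)$, $j\in J$.

All these points lie in $e^i(U)$, where $U=C_{\min J}(b)$, or $U=\emptyset$ if $J=\emptyset$. Suppose $f=\cA(S)$ belongs to $\Lambda_D$, is likely for $S$, and splits copy $i$. Then $z_i(f)\in\sh(U)$, so $\dep(z_i(f),b)\in[k]$. We bound the probability of this in two cases.

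\paragraph{The depth is a sampled level.}
Fix $a$, a hypothesis $f\in\Lambda_D$, a level $j\in J$, and all symbols except $\sigma_j$. By Lemma~\ref{lem:flags}(ii), at most one value of $\sigma_j$ gives $\dep(z_i(f),b)=j$. A union bound over $f$ and $j$ bounds this case by $Lk/q$.

\paragraph{The depth is an unsampled level.}
Form $\widetilde S$ from $S$ by relabeling each example of copy $i$ as $+1$ if its level exceeds $2\kappa$, and as $-1$ otherwise. Then $\Pr[\widetilde S\ne S]\le k/q$. Given $b$, the law of $\cA(\widetilde S)$ depends only on the cubes $C_{j'}(b)$ with $j'\in J$.

Fix $j\in[k]\setminus J$. By Lemma~\ref{lem:flags}(i), this law is the same for all $q$ flags $b^{j,\sigma}$. Conditioned on this set of $q$ flags, $b$ is thus uniform and independent of $\cA(\widetilde S)$. Lemma~\ref{lem:flags}(ii) gives
\[
\Pr\bigl[\dep(z_i(\cA(\widetilde S)),b)=j\bigr]\le1/q .
\]
Summing over $j$ and returning to $S$ bounds this case by $2k/q$.

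Removing the conditioning, the total probability is at most $\eta+(L+2)k/q\le2\eta$.
\end{proof}

\subsection{Finishing the proof}

Put $s=\max\{1,\lfloor v/5\rfloor\}$ and $\kappa=\lfloor d/(5s)\rfloor\ge1$. By \eqref{eq:dims}, the class $\cH_{s,4\kappa}$ has the required dimensions. Moreover, $s\ge v/10$ and $K\ge d/5$.

The distribution of the sampled cells does not depend on $q$, the towers, or the embeddings. We may therefore combine \eqref{eq:split} with Lemma~\ref{lem:collision} and let $\eta\to0$, obtaining
\begin{equation}\label{eq:birthday}
1-\delta\le\Pr[\text{more than $s/2$ copies have a collision}].
\end{equation}
The expected number of pairs of examples in a common cell is at most $(\alpha n)^2/(2K)$. Since $\delta\le1/2$, Markov's inequality yields
\begin{equation}\label{eq:dv}
(\alpha n)^2\ge Ks/2\ge dv/100 .
\end{equation}

It remains to obtain the dependence on $\delta$. If $\alpha n>K/4$, then $(\alpha n)^2\ge d^2/400\ge d\log_2(1/\delta)/400$. Otherwise, with probability at least $1/2$, the number $t$ of examples other than $\bot$ satisfies $t\le2\alpha n\le K/2$. Given such a $t$, their cells are distinct with probability $\prod_{l<t}(1-l/K)\ge e^{-t^2/K}$. So \eqref{eq:birthday} gives $\delta\ge\frac12e^{-4(\alpha n)^2/K}$, and hence $(\alpha n)^2\ge\frac d{20}\ln\frac1{2\delta}$. In either case, adding \eqref{eq:dv} gives $(\alpha n)^2=\Omega(d(v+\log(1/\delta)))$. Since $\alpha=16\eps$, this proves Theorem~\ref{thm:lower}.\qed

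\medskip
No other choice of distributions gives a linear lower bound for the class with $v=2$.

\begin{proposition}\label{prop:sublinear}
Fix $\eps,\delta\in(0,1)$. For $k<d$, the class $\cH_{1,k}$ has an $(\eps,\delta,O(d^3))$-list learner using $O(d^{3/4})$ examples.
\end{proposition}

\begin{proof}
Constants may depend on $\eps$ and $\delta$. The \emph{hull} of a set of positive examples is the smallest concept containing them. An inclusion-minimal set with a given hull is shattered, so it has at most two elements. A sample \emph{confirms} a concept if two disjoint sets of at most two positive positions both have that concept as their hull. The learner outputs a confirmed concept of least empirical loss. The empty concept is always confirmed.

In any realizable sample we can greedily find $d$ disjoint sets of at most four positions, each confirming a concept with at most $7d$ mistakes. Let $P$ be the set of unused positive positions. Let $h(F)\le d$ be the greatest number of strict inclusions in a chain of concepts ending at $F$. Among the concepts contained in the hull of $P$, choose $F$ maximizing $|P\cap F|-3h(F)$. It misses at most $3d$ positions of $P$ and contains no negative example. By maximality, $P\cap F$ still has hull $F$ after any two positions are deleted. So at most four positions of $P$ confirm $F$.

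Apply this to $Cd$ examples from $D$, with $C$ a large constant. By uniform convergence, all these concepts have loss at most $\eps/2$, except with probability $\delta/5$. Keep each position independently with probability $\min\{1,(\ln(5/\delta)/d)^{1/4}\}$. Except with probability $2\delta/5$, one of the $d$ sets survives and only $O(d^{3/4})$ positions survive. Thus an independent sample of a suitable size $n=O(d^{3/4})$ confirms a concept of loss at most $\eps/2$, except with probability $3\delta/5$. A second use of uniform convergence shows that the output has loss at most $\eps$, except with probability $4\delta/5$.

Let $\pi(F)$ be the probability that $F$ is the hull of some subset of the positive examples among two draws from $D$. Then $\sum_F\pi(F)\le4$. The probability that some $F$ with $\pi(F)<\theta$ is confirmed is at most $n^4\sum_{\pi(F)<\theta}\pi(F)^2\le4n^4\theta$. Take $\theta=\delta/(20n^4)$, and let the list consist of the accurate concepts with $\pi(F)\ge\theta$. There are $O(n^4)$ of these.
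\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:stable}}\label{sec:upper}

Throughout this section, $\ldim(\cH)=d\ge1$ and $m=10d$.

\subsection{Rank and irreducibility with errors}

Say that $\cH$ \emph{fits} a labeled sequence \emph{with $t$ errors} if some $h\in\cH$ disagrees with at most $t$ of its entries. The following count is standard; see~\cite{BPS} and~\cite[Lemma 6]{ZRL}.

\begin{lemma}\label{lem:paths}
Every tree of depth $m$ has a branch that $\cH$ does not fit with $d$ errors.
\end{lemma}

\begin{proof}
Suppose $h\in\cH$ fits a branch with $d$ errors. Run the online SOA on the points of this branch, labeled by $h$. It errs at most $d$ times. The branch can be reconstructed from the positions of these mistakes and the positions where it disagrees with $h$. So the number of such branches is at most $\bigl(\sum_{i\le d}\binom mi\bigr)^2\le2^{2H_2(1/10)m}<2^m$, where $H_2$ is the binary entropy function and $H_2(1/10)<0.47$.
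\end{proof}

For $0\le r\le m$, let $\cF_r$ be the set of hypotheses $f$ with the following property. For all $x_1,\dots,x_{m-r}\in\cX$ there is a tree of depth $r$ such that, for each of its branches $\beta$, the class $\cH$ fits the concatenation
\[
(x_1,f(x_1)),\dots,(x_{m-r},f(x_{m-r})),\ \beta
\]
with $r/10$ errors. We think of $r$ as a rank. Note that $\cH\subseteq\cF_0$.

\begin{definition}
Let $\ldim(\cG)=j\ge1$. For a sequence $\mathbf x$ of points, let $\cG[\mathbf x]$ consist of the members of $\cG$ that disagree with $\SOA_\cG$ on at most $j/10$ entries of $\mathbf x$. Call $\cG$ \emph{irreducible} if $\ldim(\cG[\mathbf x])=j$ for every $\mathbf x$ of length at most $m$. Otherwise call $\cG$ \emph{reducible}, and fix a sequence $\mathbf x_\cG$ that violates this condition.
\end{definition}

\begin{lemma}\label{lem:rank}
Let $\cG\subseteq\cF_r$ be nonempty, and let $j=\ldim(\cG)$. Then $r+j<m$. If $j\ge1$ and $\cG$ is irreducible, then $\SOA_\cG\in\cF_{r+j}$.
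\end{lemma}

\begin{proof}
Suppose $\cG$ shatters a tree of depth $m-r$. For each branch choose an $f\in\cG$ that agrees with it, and attach the tree of depth $r$ supplied by $f\in\cF_r$. The class $\cH$ fits every resulting branch with $r/10\le d$ errors, contrary to Lemma~\ref{lem:paths}.

Now let $\cG$ be irreducible, and let $\mathbf x$ have length $m-r-j$. Take a tree of depth $j$ shattered by $\cG[\mathbf x]$. For each branch choose an $f\in\cG[\mathbf x]$ that agrees with it. Attach the tree that $f\in\cF_r$ supplies for the sequence consisting of $\mathbf x$ followed by the points of that branch. Replacing the labels of $f$ on $\mathbf x$ by those of $\SOA_\cG$ adds at most $j/10$ errors. The resulting tree has depth $r+j$ and is as required for $\SOA_\cG\in\cF_{r+j}$.
\end{proof}

\subsection{Random descent}

Fix a realizable $D$. Among all pairs $(f,r)$ with $f\in\cF_r$, choose $(f_*,r_*)$ within $\eps/(2m)$ of the infimum of $\loss_D(f)-\eps r/m$. This infimum is at most $0$, and $r_*<m$ by Lemma~\ref{lem:rank}. Consequently
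\begin{equation}\label{eq:target}
\loss_D(f_*)\le\eps,\qquad\loss_D(g)\ge\loss_D(f_*)+\frac{\eps j}{2m}\quad(j\ge1,\ g\in\cF_{r_*+j}).
\end{equation}
Both learners are built from the following step.

\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
\textbf{A proposal from a class $\cG$ of positive dimension.} Write $g=\SOA_\cG$.
\begin{enumerate}
\item If $\cG$ is reducible, toss a fair coin. On heads, propose $\cG[\mathbf x_\cG]$. On tails, choose a uniform entry $x$ of $\mathbf x_\cG$ and propose $\cG|_{(x,-g(x))}$.
\item If $\cG$ is irreducible, read fresh examples until one, $(x,y)$, has $y\ne g(x)$. Propose $\cG|_{(x,y)}$.
\end{enumerate}
\end{minipage}}\end{center}

Every proposal has smaller dimension than $\cG$, by \eqref{eq:soa} and the choice of $\mathbf x_\cG$.

\begin{lemma}\label{lem:step}
Suppose $f_*\in\cG\subseteq\cF_{r_*}$ and $\ldim(\cG)=j\ge1$.
\begin{enumerate}
\item[(i)] A proposal contains $f_*$ with probability at least $j/(20m)$.
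\item[(ii)] If a proposal is abandoned when it needs more than $t$ examples, this probability is at least $\min\{1,\eps t\}\,j/(20m)$.
\item[(iii)] Repeating proposals until one contains $f_*$ uses at most $2m/(\eps j)$ examples in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cG$ is reducible, no examples are used. When $f_*\in\cG[\mathbf x_\cG]$, heads succeeds. Otherwise $f_*$ disagrees with $g$ on more than $j/10$ of at most $m$ entries, so tails succeeds with conditional probability at least $j/(10m)$.

If $\cG$ is irreducible, then $g\in\cF_{r_*+j}$ by Lemma~\ref{lem:rank}. Let $w=\loss_D(g)$, and let $u$ be the probability that $g$ errs on an example that $f_*$ labels correctly. By \eqref{eq:target}, $u\ge\eps j/(2m)$ and $w\le u+\eps$. A proposal contains $f_*$ with probability $u/w\ge j/(j+2m)\ge j/(3m)$, which proves (i). With the cutoff, the probability is
\[
\frac uw\bigl(1-(1-w)^t\bigr)\ge\frac12\min\Bigl\{\frac uw,\,ut\Bigr\}\ge\min\{1,\eps t\}\frac j{6m},
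\]
which proves (ii). The number of examples in (iii) is geometric with mean $1/u$.
\end{proof}

\subsection{A list replicable learner}

\begin{lemma}\label{lem:candidates}
Let $W=me^{201m}$. There is a randomized procedure that uses $n_0=\lceil20m(1+\ln m)/\eps\rceil$ examples and returns a set of at most $W$ hypotheses. For every realizable $D$, this set contains $f_*$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
Draw one stream of $n_0$ examples and one stream of internal random numbers. A \emph{code} consists of $r\in\{0,\dots,m-1\}$ and positive integers $c_1,\dots,c_m$ with $\sum_jjc_j\le200m^2$.

The run of a code starts from $\cF_r$, at the beginning of both streams. At a class of dimension $j\ge1$, it generates $c_j$ successive proposals and adopts the last. If it reaches a singleton, it returns that hypothesis. If it reaches the empty class or runs out of examples, it returns nothing. The procedure returns the results of all codes. The number of codes is at most
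\[
m\,e^{200m}\prod_{j=1}^m\sum_{c\ge1}e^{-jc/m}\le m\,e^{200m}\prod_{j=1}^m\frac mj\le W .
\]

For the analysis, extend the stream of examples indefinitely. Consider the run that starts from $\cF_{r_*}$ and always adopts the first proposal containing $f_*$. Let $c_j$ be the number of proposals it makes at dimension $j$, with $c_j=1$ if it does not visit that dimension. By Lemma~\ref{lem:step}(i), $\mathbb E\sum_jjc_j\le20m^2$. By part (iii), it uses at most $2m(1+\ln m)/\eps$ examples in expectation. Two applications of Markov's inequality show that, with probability at least $4/5$, the tuple $(r_*,c_1,\dots,c_m)$ is a code and at most $n_0$ examples are used. The run of that code returns $f_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Lemma~\ref{lem:candidates} independently $\ell$ times with accuracy $\eps/4$. Here $\ell\ge4$ is the least even integer with $e^{-0.18\ell}\le\delta/3$. Call a hypothesis \emph{popular} if it occurs in at least $\ell/2$ of the returned sets. At most $2W$ hypotheses are popular. Output a popular hypothesis of least empirical loss on $O((\log W+\log(2/\delta))/\eps)$ fresh examples, or an arbitrary hypothesis if none is popular. The total sample size is as claimed.

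Let $\pi(g)$ be the probability that one returned set contains $g$. Only countably many hypotheses can occur, and $\sum_g\pi(g)\le W$. Put
\[
\Lambda_D=\{g:\ \pi(g)\ge1/(256W),\ \loss_D(g)\le\eps\},\qquad|\Lambda_D|\le256W^2=2^{O(d)} .
\]
There are three ways for the output to miss this list.

First, $f_*$ may be unpopular. By Hoeffding's inequality this has probability at most $e^{-0.18\ell}\le\delta/3$.

Second, some $g$ with $\pi(g)<1/(256W)$ may be popular. Summing over these $g$ bounds the probability by
\[
\sum_g2^\ell\pi(g)^{\ell/2}\le2^\ell\,W\,(256W)^{1-\ell/2}\le2^{-\ell}\le\delta/3 .
\]

Third, $f_*$ may have empirical loss above $\eps/2$, or a popular hypothesis of true loss above $\eps$ may have empirical loss at most $\eps/2$. Since $\loss_D(f_*)\le\eps/4$, the multiplicative Chernoff bound and a union bound make this probability at most $\delta/3$.
\end{proof}

\subsection{A globally stable learner}

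\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $t=\lfloor n/m\rfloor$ and $\theta=\min\{1,\eps t\}\ge\min\{1,\eps n/d\}/20$. Choose $r\in\{0,\dots,m-1\}$ uniformly and start from $\cF_r$. Repeatedly adopt a single proposal, allowing it $t$ fresh examples, and output the hypothesis that remains at dimension zero. If a proposal is abandoned or the class is empty, output an arbitrary hypothesis. There are fewer than $m$ steps, and no dimension is visited twice. By Lemma~\ref{lem:step}(ii), the output is $f_*$ with probability at least
\[
\frac1m\prod_{j=1}^m\frac{\theta j}{20m}\ge\frac1m\Bigl(\frac\theta{20e}\Bigr)^m\ge\Bigl(\frac\theta{110}\Bigr)^m .
\]
This proves the first assertion.

For the second, we may assume $20\eps n<d$. Choose $y_1,\dots,y_d\in[N]$ independently and uniformly, with $N$ large. Let $D$ put mass $2\eps/d$ on each $(y_i,+1)$ and spread the remaining mass uniformly over the other points of $[N]$, labeled $-1$. A hypothesis of loss at most $\eps$ contains $y_i$ for at least $d/2$ indices $i$, and contains at most $2\eps N+d\le3\eps N$ points of $[N]$.

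Drawing the negative examples uniformly from all of $[N]$ changes the law of the sample by at most $nd/N$ in total variation. After this change, the points $y_i$ whose indices were not sampled are independent and uniform, given the sampled indices and the output. Any specified $l$ indices are all sampled with probability at most $(2\eps n/d)^l$. Hence, for a fixed $I\subseteq[d]$, the probability that the output contains at most $3\eps N$ points of $[N]$ and contains $y_i$ for all $i\in I$ is at most
\[
\sum_{l=0}^{|I|}\binom{|I|}l\Bigl(\frac{2\eps n}d\Bigr)^l(3\eps)^{|I|-l}\le\Bigl(\frac{5\eps n}d\Bigr)^{|I|}.
\]
Take a union bound over the sets $I$ of size $\lceil d/2\rceil$ and let $N\to\infty$. This gives $p\le2^d(5\eps n/d)^{d/2}=(20\eps n/d)^{d/2}$.
\end{proof}

\end{document}
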